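# Limits of Second-Order Sparsification, and Polylogarithmic Interfaces Without Fill-in on Staggered 3D Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified Nested Dissection shrinks the interfaces of a sparse symmetric positive definite matrix without creating fill-in. Klockiewicz, Cambier, Humble, Tchelepi and Darve made the error of this step quadratic. We ask how much more can be gained while the block pattern is kept. For a single step with block triangular outer factors, we prove a sharp lower bound on the condition number. Their scheme attains it on mirror-symmetric block tridiagonal matrices, so no such step is third-order accurate in general. The interface sizes, however, can be reduced greatly. Consider a scalar diffusion matrix of bounded contrast on a 3D grid with $n$ unknowns, partitioned into boxes. To keep the condition number bounded, their first-order and full second-order schemes must leave $\Omega(H)$ variables per box of side $H$. We give a scheme with the same block pattern that compresses only the forbidden fill-in. On staggered partitions with $O(\log\log n)$ suitably spaced levels, it reaches condition number $1+\varepsilon$ with $(\log(n/\varepsilon))^{O(1)}$ variables on every sparsified interface. No low-rank hypothesis is made. The results assume exact arithmetic, and the constants are large.

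## 1. Introduction

Sparsified Nested Dissection (spaND) [4] computes a preconditioner for a sparse symmetric positive definite (SPD) system
$$Ax=b,\qquad A\in\mathbb R^{n\times n}.$$
It alternates between eliminating the interiors of subdomains and shrinking the interfaces between them. After scaling and an orthogonal change of basis $Q$, the variables of an interface split into coarse ones and fine ones. The fine variables are coupled to the rest of the matrix by a small block $E$.

The *first-order scheme* drops $E$. The *full second-order scheme* of Klockiewicz et al. [7] keeps $E$ in the triangular factors and drops only the update $E^\top E$. If $\sigma$ is the suitably scaled norm of $E$, the two-level condition number improves from $(1+\sigma)/(1-\sigma)$ to $1/(1-\sigma^2)$. Both schemes leave the same trailing matrix, and neither creates fill-in.

This suggests two questions. Can the order be raised again without fill-in? And, since much of $E^\top E$ falls on blocks that are already nonzero, can the trailing matrix be made much smaller?

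We show that the first answer is no. The second answer is yes, provided that nearby separators are not aligned. In three dimensions the last trailing matrix then shrinks from order $n^{1/3}$ to polylogarithmic order.

### 1.1. Context

The complexity estimates for spaND [4] and for the Hierarchical Interpolative Factorization [6] rest on assumptions about ranks. In 3D, both methods are expected to reduce the top separator to about $n^{1/3}$ variables. Ho and Ying [6] reduce it further by edge skeletonization, which introduces fill-in. Xia and Xin [14] and Xia [13] analyze first- and second-order schemes for dense matrices.

Another family of solvers compresses only well-separated interactions [9, 10, 11]. These solvers allow fill-in near the cluster being eliminated. Nearly linear complexity for elliptic problems is also known for $\mathcal H$-matrix factorizations [2, 3]. Our concern is therefore the size of the interfaces that can be reached within the block pattern of spaND. We know of no earlier polylogarithmic bound under this constraint in 3D, and of no earlier proof that $n^{1/3}$ is necessary for the existing schemes.

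### 1.2. Contributions

1. We bound from below the condition number of any single fill-free step, as defined in (2.1). The bound is exact when the interface has just two sides (Theorem 2.1). If the sides are mirror images, the full second-order scheme is optimal (Corollary 2.2).
2. We describe the *fill-compressing scheme*. For a single step on a pattern of bounded degree, its rank and error are optimal up to constant factors (Proposition 2.3).
3. For 3D diffusion matrices of bounded contrast, we prove a multilevel lower bound for the first-order and full second-order schemes. Condition number $\kappa$ requires at least $He^{-C\kappa^2}-1$ variables per box of side about $H$, for every choice of the matrices $Q$ (Theorem 4.1).
4. For the same matrices, on staggered partitions with suitably spaced levels, the new scheme reaches condition number $1+\varepsilon$ with interfaces of polylogarithmic size (Theorem 4.2 and Corollary 4.3). This is our main result.
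5. On an aligned partition, any sufficiently accurate single fill-free step on an inner face of the exact Schur complement needs rank $\Omega(H)$ (Proposition 4.7).

Section 2 treats a single step. Section 3 describes the multilevel algorithm, Section 4 analyzes it, and Section 5 concludes. Two auxiliary proofs are in the appendices.

## 2. Sparsification without fill-in

We write $T/p$ for the Schur complement obtained by eliminating the variables $p$, and $|p|$ for their number. Matrix norms are spectral norms, and $\operatorname{rank}_\tau X$ is the number of singular values of $X$ greater than $\tau$. The condition number $\kappa(M^{-1}T)$ is the ratio of the extreme eigenvalues.

### 2.1. Fill-free steps

The variables are grouped into clusters, which are the vertices of a graph. A matrix *conforms* to the graph if its blocks between distinct nonadjacent clusters vanish.

Let $T$ be SPD and conforming, let $p$ be a cluster, and let $w$ denote all other variables. A *fill-free step of rank $r\le|p|$* is an approximation of $T$ by
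$$
M=W\begin{pmatrix}I_{|p|-r}&\\&T'\end{pmatrix}W^\top,\qquad
W=\begin{pmatrix}Z&0\\Y^\top&I\end{pmatrix},\qquad
T'=\begin{pmatrix}T'_{cc}&G\\G^\top&T'_{ww}\end{pmatrix}. \tag{2.1}
$$
Here $Z$ is invertible of order $|p|$, and $Y$ is arbitrary. The matrix $T'$ is SPD and conforming, with a cluster $c$ of $r$ variables in place of $p$. All three schemes of [7] have this form, as does the interpolative scheme of [6].

For every such step,
$$M/p=T'_{ww}-G^\top (T'_{cc})^{-1}G. \tag{2.2}$$

Conversely, let $ZZ^\top=T_{pp}$, let $\widetilde S$ be SPD, and let $G$ have $r$ rows. Set
$$
T'=\begin{pmatrix}I&G\\G^\top&\widetilde S+G^\top G\end{pmatrix},\qquad
Y=Z^{-1}T_{pw}-\begin{pmatrix}0\\G\end{pmatrix}. \tag{2.3}
$$
Multiplying out (2.1) gives $M_{pp}=T_{pp}$, $M_{pw}=T_{pw}$ and $M/p=\widetilde S$. Hence
$$M-T=\operatorname{diag}(0,\ \widetilde S-T/p). \tag{2.4}$$
This step is fill-free whenever $T'$ conforms. In particular, $G$ need not consist of rows of $Z^{-1}T_{pw}$.

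### 2.2. Two-level lower bound

Let $L,R\subset w$ be disjoint unions of clusters, with no cluster of $L$ adjacent to a cluster of $R$. Put $S=T/p$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of
$$\widehat S=S_{LL}^{-1/2}S_{LR}S_{RR}^{-1/2},$$
padded with zeros. They are smaller than one because $S$ is SPD.

**Theorem 2.1.** *Every fill-free step of rank $r$ satisfies*
$$\kappa(M^{-1}T)\ge\frac{1+\gamma_{r+1}}{1-\gamma_{r+1}}.$$
*If $w=L\cup R$ and the only forbidden blocks are those between $L$ and $R$, then some step attains equality.*

*Proof.* Suppose $\gamma_{r+1}>0$. Let $aT\preceq M\preceq bT$ with $b/a=\kappa(M^{-1}T)$. These inequalities are preserved when we eliminate $p$, restrict to $L\cup R$, and scale by $S_{LL}^{-1/2}$ and $S_{RR}^{-1/2}$. These operations turn $T$ into
$$\begin{pmatrix}I&\widehat S\\\widehat S^\top&I\end{pmatrix}.$$
By (2.2), they turn $M$ into a matrix $\widehat M$ with $\operatorname{rank}\widehat M_{LR}\le r$.

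Choose a unit vector $y$ in the span of the first $r+1$ right singular vectors of $\widehat S$ with $\widehat M_{LR}y=0$. Put $x=\widehat Sy/\|\widehat Sy\|$. The quadratic form of $\widehat M$ takes the same value on $(x,y)$ and on $(x,-y)$. Therefore
$$a(1+\|\widehat Sy\|)\le b(1-\|\widehat Sy\|),$$
and $\|\widehat Sy\|\ge\gamma_{r+1}$ gives the bound.

For equality, obtain $\widetilde S$ from $S$ by replacing $\widehat S$ with its rank-$r$ truncated SVD. Write $\widetilde S_{LR}=-G_L^\top G_R$, where $G=(G_L\ \ G_R)$ has $r$ rows. Then (2.3) conforms. The eigenvalues of $M^{-1}T$ are $1$ and $1\pm\gamma_j$ for $j>r$. ∎

**Corollary 2.2.** *Suppose that $T_{LL}=T_{RR}$ and $T_{pL}=T_{pR}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of*
$$T_{pp}^{-1/2}\,(T_{pL}\ \ T_{pR})\operatorname{diag}(T_{LL},T_{RR})^{-1/2}.$$
*Every fill-free step of rank $r$ has $\kappa(M^{-1}T)\ge 1/(1-\sigma_{r+1}^2)$. If $w=L\cup R$, equality holds for the full second-order scheme with this two-sided scaling and with $Q$ taken from the SVD.*

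*Proof.* Scale the three diagonal blocks to the identity and put $X=T_{pL}$. Then $S_{LL}=S_{RR}=I-X^\top X$ and $S_{LR}=-X^\top X$. The singular values of $X$ are $\sigma_j/\sqrt2$, so $\gamma_j=\sigma_j^2/(2-\sigma_j^2)$. Theorem 2.1 gives the bound.

If $w=L\cup R$, the SVD decouples $T$ into an identity matrix and blocks $\left(\begin{smallmatrix}1&\sigma_j\\\sigma_j&1\end{smallmatrix}\right)$. For $j>r$, the second-order scheme replaces the Schur complement $1-\sigma_j^2$ of such a block by $1$. It makes no other change. ∎

Thus $\kappa-1\ge\sigma_{r+1}^2$ on these matrices, and no step of the form (2.1) is third-order accurate in general. Even the constant in the two-level condition number of [7] cannot be improved.

### 2.3. The fill-compressing scheme

By (2.2), the rank is constrained only by the blocks of $T/p$ that the pattern forbids. The following scheme compresses just those blocks.

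Fix a tolerance $\tau>0$, and label each neighbor of $p$ as *earlier* or *later*. Let $m$ be the total number of variables in the earlier neighbors. A subscript $q$ on a matrix with columns $w$ selects the columns of cluster $q$. All choices below are made by a fixed deterministic rule.

1. Choose $Z$ with $ZZ^\top=T_{pp}$ and
$$Z^{-1}T_{pw}=\begin{pmatrix}E\\D\end{pmatrix},$$
where $D$ has at most $m$ rows and $E$ vanishes on the earlier neighbors. A Cholesky factor times a suitable orthogonal matrix has this property.
2. For each unordered pair $\{q,q'\}$ of distinct nonadjacent later neighbors, compute an SVD
$$E_q^\top E_{q'}=\sum_i s_iu_iv_i^\top.$$
For each $i$, form a row equal to $\sqrt{s_i}\,u_i^\top$ on $q$, to $\sqrt{s_i}\,v_i^\top$ on $q'$, and to zero elsewhere. Collect the rows with $s_i>\tau$ in $G_1$, and the other rows in $G_2$.
3. Apply (2.3) with
$$G=\begin{pmatrix}G_1\\D\end{pmatrix},\qquad \widetilde S=T/p+G_2^\top G_2.$$
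If this $G$ has at least $|p|$ rows, use $G=Z^{-1}T_{pw}$ and $\widetilde S=T/p$ instead. In that case the step only rescales $p$.

**Proposition 2.3.** *Suppose that $p$ has at most $d$ neighbors. The scheme is a fill-free step with the following properties.*

*(a) The matrix $Y$ vanishes outside the later neighbors. The matrix $T'_{ww}-T_{ww}$ is supported on the later neighbors and depends only on block row $p$ of $T$.*

*(b) The error $\Delta=M-T$ is supported on the later neighbors, and $0\preceq\Delta\preceq2d\tau I$.*

*(c) The rank is at most $m+\sum_{\{q,q'\}}\operatorname{rank}_\tau(E_q^\top E_{q'})$.*

*(d) If all neighbors are later, the rank is at most $\binom d2$ times the rank of any fill-free step $M_*$ with $\|M_*/p-T/p\|\le\tau$.*

*Proof.* The rescaling case has $Y=0$ and $\Delta=0$. Otherwise
$$T'_{ww}=T_{ww}-E^\top E+G_1^\top G_1+G_2^\top G_2 .$$
On each forbidden block, the last two terms cancel $-E^\top E$. The rows of $G$ are supported on the neighbors of $p$, so $T'$ conforms. The rows $D$ cancel in the formula for $Y$, which proves (a).

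By (2.4), $\Delta=\operatorname{diag}(0,G_2^\top G_2)$. Each pair contributes a positive semidefinite matrix of norm at most $2\tau$, supported on that pair. Each neighbor belongs to fewer than $d$ pairs. This proves (b).

Counting rows gives (c). In (d) we have $E_q^\top E_{q'}=-(T/p)_{qq'}$. By (2.2), the rank of $M_*$ is at least $\operatorname{rank}_\tau(T/p)_{qq'}$ for every pair. ∎

### 2.4. Contrast with related work

The construction attaining Theorem 2.1 applies the truncation of [14] to $T/p$. The sign argument in the lower bound extends the classical one for block diagonal scaling [5]. Representing low-rank fill-in by auxiliary variables is the idea of extended sparsification [10], and the term $G_2^\top G_2$ is a block version of diagonal compensation [1].

Here the auxiliary variables take the place of $p$, so $T'$ stays SPD and keeps its pattern. The exact treatment of earlier neighbors in step 1 makes a multilevel rank analysis possible.

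## 3. Hierarchical multilevel algorithm

### 3.1. Model problem

The nodes are the points of $\{1,\dots,N-1\}^3$, so $n=(N-1)^3$. Distances $|x-y|$ and balls refer to the maximum norm. Grid functions are extended by zero to $\mathbb Z^3$, and
$$u^\top Au=\sum_{\{x,y\}:\,|x-y|=1}w_{xy}\,(u(x)-u(y))^2 .$$
We assume that $0\le w_{xy}\le\rho$, and that $w_{xy}\ge1$ for neighbors along a coordinate axis. This includes the 7-point Laplacian and rough coefficients of bounded contrast. With $\Lambda=52\rho$,
$$N^{-2}I\preceq A\preceq\Lambda I .$$

### 3.2. Partitions

Split $[0,N]^3$ recursively into closed boxes. Each split uses one *cut*, an axis-parallel rectangle with integer coordinates. From the resulting binary tree select nested partitions, numbered from the finest, $l=1$, to the coarsest, $l=\ell+1$. The coarsest one is the whole cube. The boxes of a partition are its *cells*. A level has *scale $H$* if all sides of its cells lie in $[H,4H]$.

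At level $l$, two nodes belong to the same cluster if they lie in the same set of cells. A cluster lying in one cell is an *interior*. The other clusters are *interfaces*, and their union is $\Gamma_l$. Two clusters are *adjacent* if they share a cell.

This is the usual pattern in which the boundary of each cell is dense. For the 7-point stencil, some blocks involving edge or corner nodes happen to vanish. We still count them as part of the pattern.

The matrix $A$ conforms to this graph, and eliminating an interior preserves conformity. Each cluster lies in one cluster of the next level, its *parent*. Adjacent clusters have equal or adjacent parents.

By volume comparison, a ball of radius $kH$ meets at most $(2k+8)^3$ cells of a level of scale $H$. It therefore meets a number of interfaces bounded in terms of $k$. Let the absolute constant $d$ bound this number for $k=4$. Then every interface is adjacent to at most $d$ others. Set
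$$t=(d+1)^2,\qquad K=\max\{4(t+1),\,10^5\}.$$

We call the hierarchy *regular* if level $l$ has an integer scale $H_l$, where
$$H_1\ge K,\qquad H_{l+1}\ge KH_l,\qquad H_{\ell+1}=N. \tag{3.1}$$
It is *$\theta$-staggered*, with $0<\theta\le1$, if for every $l$ any two distinct parallel cuts used to form level $l$ are at distance at least $\theta H_l$. This includes the cuts inherited from coarser levels.

**Lemma 3.1.** *(a) For all integers $H_l$ satisfying (3.1), there is a regular $10^{-5}$-staggered hierarchy with these scales.*

*(b) Let $q,q'$ be distinct nonadjacent interfaces at one level of a regular $\theta$-staggered hierarchy, and let $\beta=\theta/4$. There is an integer point $z\in[0,N]^3$ such that*
$$|x-x'|\ge\beta|x-z|\qquad\text{for all }x\in q,\ x'\in q'. \tag{3.2}$$

The proof is in Appendix A. By (b), interfaces that are not allowed to interact can approach each other only near one point. On an aligned partition they can approach each other along a whole edge.

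### 3.3. The algorithm

Start with $T=A$. For $l=1,\dots,\ell$, do the following.

1. Merge the remaining, or *active*, variables into the clusters of level $l$.
2. Eliminate the interiors exactly.
3. Sparsify each interface once. We call this a *sweep*.

Finally, factorize the last trailing matrix exactly.

We index all variables by nodes throughout. A step declares some indices of its cluster eliminated, and the others stay active. At any stage, the current approximation $M$ of $A$ is defined by
$$\Psi^\top M\Psi=\operatorname{diag}(I,T),$$
where initially $\Psi=I$. A step at $p$, including an exact elimination, replaces $\Psi$ by $\Psi W^{-\top}$. On the active columns this reads
$$\Psi_p\leftarrow\Psi_pZ^{-\top},\qquad \Psi_w\leftarrow\Psi_w-\Psi_pZ^{-\top}Y. \tag{3.3}$$

For the fill-compressing scheme on a regular hierarchy, we order the interfaces from the coarsest level down. At level $l$, the interfaces outside $\Gamma_{l+1}$ form the first group. Each interface of level $l+1$ then contributes the group of its children, in the order already chosen for that level. Within a group we sort by a proper $(d+1)$-coloring of the adjacency graph. The words *earlier* and *later* in Section 2.3 refer to this order.

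A *chain* is an increasing sequence of interfaces in which consecutive members are adjacent. Write $s\le p$ if some chain starts at $s$ and ends at $p$, and write $s<p$ if also $s\ne p$. The *depth* of $p$ is the largest number of members of a chain ending at $p$.

**Lemma 3.2.** *Every chain has at most $t$ members. If $s'\le s$ at level $l$ and $s'\subset\Gamma_{l+1}$, then $s\subset\Gamma_{l+1}$, and the parents of $s'$ and $s$ satisfy the same relation.*

*Proof.* A chain with $t+1$ members would lie in a ball of radius $4(t+1)H_l\le H_{l+1}$. It would thus meet at most $d+1$ groups. Its colors strictly increase within each group, so it would have at most $(d+1)^2=t$ members, a contradiction.

Along a chain the groups never decrease, and consecutive parents are equal or adjacent. This proves the second statement. ∎

## 4. Interface sizes in three dimensions

Constants denoted by $c$ and $C$ are positive and depend only on $\rho$ and, where it appears, on $\theta$.

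### 4.1. The first-order and full second-order schemes

**Theorem 4.1.** *Let $A$ be as in Section 3.1. Run the algorithm on any hierarchy of boxes, using either the first-order scheme throughout or the full second-order scheme throughout. The sweep orders, the matrices $Q$ and the ranks are arbitrary. Let $M$ be the final preconditioner and $\kappa=\kappa(M^{-1}A)$.*

*Suppose that some level has $\nu$ cells and scale $H<N/4$. Then the number $r$ of variables active after that level satisfies*
$$r/\nu\ \ge\ He^{-C\kappa^2}-1 .$$

*Proof.* **Reduction to a well-conditioned basis.** For given matrices $Q$, both schemes have the same trailing matrices. Let $\Psi$ be the final basis of the first-order scheme, with columns in the order of elimination. Each trailing matrix is the restriction of the form $A$ to the columns active at that time. Hence
$$\widehat A:=\Psi^\top A\Psi=I+F+F^\top,$$
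with $F$ strictly lower triangular. For the first-order scheme, $\kappa=\kappa(\widehat A)$.

Each second-order step adds its term $E^\top E$ to the approximation. In the basis $\Psi$, this term is $F_jF_j^\top$, where $F_j$ is the corresponding block column of $F$. Exact eliminations have $F_j=0$. For the second-order scheme we thus obtain the symmetric Gauss–Seidel form
$$\Psi^\top M\Psi=\widehat A+FF^\top=(I+F)(I+F)^\top .$$
This matrix and $\widehat A$ have the same first diagonal entry, so it is bounded above by $\kappa\widehat A$. For a unit vector $x$ and $b=x^\top\widehat Ax$, it follows that
$$1+b=2x^\top(I+F)^\top x\le2\sqrt{\kappa b}.$$
Thus $1/(4\kappa)\le b\le4\kappa$. For both schemes,
$$\kappa(\widehat A)\le16\kappa^2. \tag{4.1}$$

**An inequality on a subspace of codimension $r$.** Let $\Gamma$ be the union of the interfaces at the given level. First-order steps have $Y=0$. By (3.3), the following holds up to the end of that level. Columns indexed outside $\Gamma$ vanish on $\Gamma$, and columns indexed in an interface $p$ vanish on $\Gamma\setminus p$.

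Let $\mathcal F$ be the span of the columns eliminated by then. It has codimension $r$. Write $u\in\mathcal F$ as $u_0+\sum_pu_p$, according to whether the columns are indexed outside $\Gamma$ or in $p$. Then $u_p=u$ on $p$, and $u_p=0$ on $\Gamma\setminus p$. Moreover,
$$\sum_pu_p^\top Au_p\le\kappa(\widehat A)\,u^\top Au .$$

Let $\mathcal E$ be the set of nodes on edges of cells. A node $x\in\mathcal E$ lies in at least three cells, so its interface $p$ is contained in a line. The node has two axis neighbors, in perpendicular directions, on the boundary of a cell having $x$ on an edge. At least one of them is outside $p$, and $u_p$ vanishes there. The corresponding grid edge contributes at least $u(x)^2$ to $u_p^\top Au_p$. Therefore
$$\sum_{x\in\mathcal E}u(x)^2\le\kappa(\widehat A)\,u^\top Au\qquad(u\in\mathcal F). \tag{4.2}$$

**Test functions.** We use the logarithmic cutoffs familiar from substructuring [12]. Let $1\le m\le H/4$ be an integer. Each cell has an edge that is not contained in the outer boundary. Choose one such edge per cell, and mark its nodes at distance at least $m$ from both ends.

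The marked nodes are at distance at least $m$ from the outer boundary. There are at least $\nu H/16$ of them, since a node lies in at most eight cells. A ball of radius $2m$ contains $O(m)$ marked nodes. We can therefore select at least $c_1\nu H/m$ of them with mutual distances greater than $2m$.

Center coordinates $(x_1,x_\perp)$ at a selected node, with $x_1$ along its edge. Define
$$\phi(x)=\Big(1-\frac{|x_1|}m\Big)_+\,g(x_\perp),\qquad
g(x_\perp)=\Big(1-\frac{\log(1+|x_\perp|)}{\log(1+m)}\Big)_+ .$$
Summing over square shells in $\mathbb Z^2$ gives
$$\sum g^2\le \frac{Cm^2}{\log^2(1+m)},\qquad \sum|\nabla g|^2\le \frac C{\log(1+m)},$$
where $\nabla$ denotes differences along the axes. Diagonal differences are bounded by sums of axis differences. Hence
$$\phi^\top A\phi\le \frac{Cm}{\log(1+m)},\qquad \sum_{x\in\mathcal E}\phi(x)^2\ge\frac{2m}3 .$$

The supports of these functions are at mutual distance greater than one. If $r<c_1\nu H/m$, a nonzero combination of them lies in $\mathcal F$. Then (4.2) gives $\kappa(\widehat A)\ge c_2\log(1+m)$.

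Take $m=\lceil e^{16\kappa^2/c_2}\rceil$. If $m\le H/4$, then (4.1) forces $r\ge c_1\nu H/m$. Otherwise $H<4m$. Since $\kappa\ge1$, the claim follows in both cases when $C$ is large enough. ∎

### 4.2. The fill-compressing scheme

**Theorem 4.2.** *Let $A$ be as in Section 3.1, let the hierarchy be regular and $\theta$-staggered, and let $0<\varepsilon<1$. Run the fill-compressing scheme in the order of Section 3.3, with the tolerances (4.4) below. Then all trailing matrices are SPD and conforming, and the final preconditioner satisfies*
$$A\preceq M\preceq(1+\varepsilon)A .$$
*After level $l$, every interface has at most*
$$C^{\,l}\big(\ell\log N+\log(1/\varepsilon)\big)^4$$
*active variables.*

**Corollary 4.3.** *Fix $\rho$ and $0<\alpha\le1/3$. For every sufficiently large $N$ there is a regular staggered hierarchy with $\ell=O(\log\log n)$ such that the following holds for every $A$ as in Section 3.1 and every $0<\varepsilon<1$.*

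*(a) The fill-compressing scheme gives $\kappa(M^{-1}A)\le1+\varepsilon$. Every sparsified interface, and the entire last trailing matrix, has $(\log(n/\varepsilon))^{O(1)}$ variables.*

*(b) Every dense block it forms has order at most $n^\alpha(\log(n/\varepsilon))^{O(1)}$. The total work is $n(\log(n/\varepsilon))^{O(1)}$, if dense factorizations and SVDs are counted at cubic cost.*

*(c) If the first-order or full second-order scheme has condition number bounded independently of $n$, its last trailing matrix has order $\Omega(n^{1/3})$. This remains true if further levels are inserted below level $\ell$.*

*The implied constants and exponents in (a) and (b) depend on $\alpha$ and $\rho$.*

The proof uses three lemmas. The first concerns exact Schur complements.

**Lemma 4.4.** *Let $U$ be any set of nodes, and let $S$ be the Schur complement of $A$ onto $U$. Let $X,X'\subset U$ be disjoint. Suppose that, for some integer point $z\in[0,N]^3$ and some $0<\beta'\le1$,*
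$$|x-x'|\ge\beta'|x-z|\qquad(x\in X,\ x'\in X').$$
*Then $\operatorname{rank}_\delta S_{XX'}\le C(\rho,\beta')\log^4(N/\delta)$ for $0<\delta\le1$.*

This is a variant of the estimates of Bebendorf and Hackbusch [3]. We prove it in Appendix B. The difficulty is that the trailing matrices of the algorithm are not exact Schur complements of $A$. The next two lemmas relate them to such complements.

A *partial sweep* processes, in order, a set $P$ of interfaces such that $s\le p\in P$ implies $s\in P$. By Proposition 2.3(a), block row $p$ is changed before its own step only by steps at earlier neighbors of $p$. By induction, **each step of a partial sweep has the same input as in the full sweep**. We may therefore analyze the step at $p$ after processing only $\{s:s<p\}$.

**Lemma 4.5 (stability).** *At the start of every sweep, $\|T\|\le\Lambda_1:=\max\{\Lambda,d+1\}$. There is also a constant $a_1=a_1(\rho)$ with the following property. If some complete levels and then a partial sweep are performed with tolerances at most $\tau\le N^{-a_1}$, then*
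$$A\preceq M\preceq(1+N^{a_1}\tau)A. \tag{4.3}$$

*Proof.* After a full sweep, the trailing matrix is SPD, has identity diagonal blocks, and has at most $d$ other nonzero blocks per block row. Its norm is at most $d+1$. Eliminating interiors does not increase the largest eigenvalue or decrease the smallest. This proves the first statement.

Let $T^0$ be the trailing matrix at the start of a sweep. The outer factor of a step differs from the identity only in the block column of that step. The error $\Delta_s$ is supported on interfaces later than $s$, so it is unchanged by the preceding outer factors. A partial sweep therefore yields
$$T^0+\sum_s\Delta_s=W\operatorname{diag}(I,T)W^\top,\qquad 0\preceq\sum_s\Delta_s\preceq2d^2\tau I,$$
where $W$ is the product of the outer factors. Since $Y$ vanishes on earlier interfaces, block column $s$ of $W$ consists of the blocks $Z$ and $Y^\top$ of the step at $s$.

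We claim that $\|W\|\le C$. Let $b_k$ be the largest norm of an unprocessed diagonal block after any partial sweep involving only depths at most $k$. Then $b_0\le\Lambda_1$.

Consider a step at $s$ of depth at most $k$, and perform it after processing only $\{s':s'<s\}$. Positive definiteness gives
$$\|Z\|^2\le b_{k-1},\qquad \|Z^{-1}T_{sq}\|^2\le b_{k-1}$$
for every later neighbor $q$. The step increases $T_{qq}$ by at most $(G_1^\top G_1+G_2^\top G_2)_{qq}$, which has norm at most $db_{k-1}$. Hence $b_k\le\Lambda_1+d^2b_{k-1}$.

Depths are at most $t$, so all blocks $Z$ and $Y_q$ have norm at most $C$. There are at most $d+1$ nonzero blocks in each block row and column of $W$. This proves the claim.

Each level thus decreases the smallest eigenvalue of the trailing matrix by at most a constant factor. Since $\ell\le\log_2N$, we have $T^0\succeq N^{-a}I$ at all levels, for some $a=a(\rho)$. Each sweep increases $M$ in the semidefinite order by a factor of at most $1+2d^2N^a\tau$. Multiplying at most $\log_2N$ such factors gives (4.3) for a sufficiently large $a_1$. ∎

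**Lemma 4.6 (supports).** *At level $l$, before and during any partial sweep, the columns of $\Psi$ indexed outside $\Gamma_l$ vanish on $\Gamma_l$. A column indexed in an interface $s$ vanishes on every interface $s'$ for which $s'\le s$ fails.*

*Proof.* Both statements hold initially, when $\Psi=I$. By (3.3), eliminating an interior only recombines columns that vanish on $\Gamma_l$ and adds them to other columns. A step at $p$ recombines the columns of $p$ and adds them to the columns of later neighbors $q$. These satisfy $p\le q$, so both statements are preserved. Lemma 3.2 carries them from level $l$ to level $l+1$. ∎

*Proof of Theorem 4.2.* Choose $a_2=a_2(\rho)\ge a_1$ such that $\Lambda_1N^2(1+\Lambda N^{a_1})\le N^{a_2}$ for all $N\ge2$. Define
$$\tau_j=\varepsilon N^{-a_2(\ell t+1-j)},\qquad 0\le j\le\ell t. \tag{4.4}$$
An interface of depth $k$ at level $l$ uses the tolerance $\tau_{(l-1)t+k}$.

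All tolerances are at most $\varepsilon N^{-a_1}$. Proposition 2.3 and Lemma 4.5 therefore give every claim except the bound on the sizes. Put
$$\omega=\big(\ell\log N+\log(1/\varepsilon)\big)^4 .$$
Let $n_l$ be the largest interface size after level $l$, with $n_0=0$.

Fix an interface $p$ of depth $k$ at level $l$, and let $j=(l-1)t+k$. Let $T$, $M$ and $\Psi$ be the matrices after the partial sweep of $\{s:s<p\}$. All tolerances used so far are at most $\tau_{j-1}$. Let $P$ be the set of active variables in these processed interfaces.

**Reduction to a Schur complement.** Define
$$U=\Gamma_l\setminus\bigcup_{s\le p}s,$$
and let $O$ be the set of all other nodes. By Lemma 4.6, the columns of $\Psi$ indexed in $O$ vanish on $U$. Thus $\Psi$ is block triangular, and
$$(\Psi^\top M\Psi)/O=\Psi_{UU}^\top(M/O)\Psi_{UU}.$$
The active indices in $O$ are those of $p$ and $P$. Let $\Phi$ consist of the active columns of $\Psi_{UU}$. Restricting the identity to active indices gives
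$$T/(p\cup P)=\Phi^\top(M/O)\Phi. \tag{4.5}$$

During level $l$, the columns indexed in $U$ have only received multiples of columns that vanish on $U$. So $\Phi$ has not changed since the end of level $l-1$. This has two consequences.

First, let $\Psi_a$ be the active columns at the start of the sweep. Since $M\succeq A$ at every stage, $N^{-2}\Psi_a^\top\Psi_a\preceq T^0$. Hence
$$\|\Phi\|^2\le\Lambda_1N^2 .$$

Second, suppose that $l\ge2$. Apply Lemmas 3.2 and 4.6 at level $l-1$. A column of $\Phi$ indexed in an interface $s$ of that level is supported within distance $\eta=4tH_{l-1}$ of $s$. For $l=1$, we have $\Phi=I$.

**The forbidden blocks.** Let $q,q'$ be nonadjacent later neighbors of $p$. Both lie in $U$. Take $z$ and $\beta$ from Lemma 3.1(b).

If $l\ge2$, set aside the columns of those children of $q$ that meet the ball of radius $6\eta/\beta$ about $z$. There are at most $C$ such children, so at most $Cn_{l-1}$ columns are set aside. Let $X$ be the union of the supports of the remaining columns of $\Phi_q$. Let $X'$ be the union of the supports of the columns of $\Phi_{q'}$.

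Any $y\in X$ is within distance $\eta$ of some $x\in q$ with $|x-z|\ge6\eta/\beta$. Any $y'\in X'$ is within distance $\eta$ of $q'$. By (3.2),
$$|y-y'|\ge\beta|x-z|-2\eta\ge\tfrac23\beta|x-z|>0,\qquad |y-z|\le\tfrac76|x-z| .$$
Thus $X$ and $X'$ satisfy the hypothesis of Lemma 4.4 with $\beta'=\beta/2$. For $l=1$, take $X=q$ and $X'=q'$.

By Lemma 4.4 and (4.4), $(A/O)_{XX'}$ is within $\tau_{j-1}$ of a matrix of rank at most $C\omega$. Schur complements preserve the semidefinite order, so (4.3) gives
$$\|M/O-A/O\|\le\Lambda N^{a_1}\tau_{j-1}.$$
After multiplication by $\Phi$ on both sides, the two errors total at most
$$\Lambda_1N^2(1+\Lambda N^{a_1})\,\tau_{j-1}\le\tau_j .$$
Restoring the columns that were set aside, we obtain from (4.5)
$$\operatorname{rank}_{\tau_j}\big(T/(p\cup P)\big)_{qq'}\le C(n_{l-1}+\omega).$$

Eliminating $P$ changes $T/p$ by a matrix of rank at most $|P|$. Also, since $T_{qq'}=0$,
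$$E_q^\top E_{q'}=-(T/p)_{qq'}-D_q^\top D_{q'}.$$
The variables of the earlier neighbors of $p$ belong to $P$, so $D$ has at most $|P|$ rows. Therefore
$$\operatorname{rank}_{\tau_j}(E_q^\top E_{q'})\le2|P|+C(n_{l-1}+\omega). \tag{4.6}$$

**Counting.** Let $r_k$ be the largest rank of a step of depth at most $k$ at level $l$, with $r_0=0$. At most $(d+1)^t$ interfaces satisfy $s<p$, so $|P|\le(d+1)^tr_{k-1}$. Proposition 2.3(c) and (4.6) give
$$r_k\le C(r_{k-1}+n_{l-1}+\omega).$$
Since $k\le t$ and $t$ is an absolute constant, $n_l\le C(n_{l-1}+\omega)$. Induction on $l$ completes the proof. ∎

*Proof of Corollary 4.3.* Take $H_\ell=\lfloor N/K\rfloor$. Continue downward with $H_l=\lceil H_{l+1}^{1-\alpha}\rceil$ for as long as the new scale satisfies $K\le H_l\le H_{l+1}/K$. Then $H_1$ is bounded in terms of $\alpha$, and $\ell=O(\log\log N)$. Lemma 3.1(a) supplies the hierarchy.

By Theorem 4.2, all sparsified interfaces have at most $\bar n=(\log(n/\varepsilon))^{O(1)}$ variables. Level $\ell$ has $O(1)$ cells, which gives (a).

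Level $l$ has at most $N^3/H_l^3$ cells. Each initially contains $O(H_l^{3\alpha}\bar n)$ active variables, and each step involves $O(1)$ cells. The work at this level is
$$O\big(N^3H_l^{9\alpha-3}\bar n^3\big)=O(n\bar n^3).$$
This proves (b). Part (c) is Theorem 4.1 applied at level $\ell$. ∎

### 4.3. Aligned partitions

For a single step, some condition such as staggering is needed.

**Proposition 4.7.** *Let $A$ be as in Section 3.1. Partition the domain into equal cubes of side $H\ge2$, and let $T$ be the exact Schur complement of $A$ onto the interfaces. Let $p$ be the face interface between two cubes, with an edge not contained in the outer boundary. Every fill-free step at $p$ with $\kappa(M^{-1}T)\le1+\Lambda^{-4}$ has rank at least $\frac34\Lambda^{-8}(H-1)$.*

*Proof.* Choose coordinates so that this edge is $\{(0,0,i):0\le i\le H\}$ and $p$ lies in the half-plane $x_1=0$, $x_2>0$. Let $q$ and $q'$ be the faces containing $(-1,0,i)$ and $(1,0,i)$, respectively, for $0<i<H$. They are not adjacent.

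Write $S=T/p=A/O$, where $O$ consists of $p$ and all interiors. The nodes $(-1,0,i)$ and $(1,0,i)$ are joined by an axis path through the nodes $(-1,1,i)$, $(0,1,i)$, $(1,1,i)$ of $O$. All terms of
$$A_{OO}^{-1}=\Lambda^{-1}\sum_{k\ge0}(I-A_{OO}/\Lambda)^k$$
are entrywise nonnegative. The term $k=2$ shows that the entry of $S$ between the two nodes is at most $-\Lambda^{-3}$.

Thus $S_{qq'}$ has a square submatrix of order $H-1$ with norm at most $\Lambda$ and squared Frobenius norm at least $(H-1)\Lambda^{-6}$. At least $\frac34\Lambda^{-8}(H-1)$ of its singular values exceed $\Lambda^{-3}/2$. Since $\|S\|\le\Lambda$, at least as many of the numbers $\gamma_j$ for $L=q$, $R=q'$ exceed $\Lambda^{-4}/2$. Theorem 2.1 completes the proof. ∎

## 5. Conclusions

Among single fill-free steps of the form (2.1), second order is the best possible in general. On mirror-symmetric block tridiagonal matrices, the condition number obtained in [7] is exactly optimal.

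The trailing matrices of [7] are far from optimal in 3D. For diffusion problems of bounded contrast, the first-order and full second-order schemes need $\Omega(n^{1/3})$ variables at the top level to keep the condition number bounded. On suitable staggered hierarchies, compressing only the forbidden fill-in reduces this number to a polylogarithm, with the same block pattern and condition number arbitrarily close to one.

Our upper bound is asymptotic. It uses very small tolerances and very large constants, and we have not tested the scheme numerically. The factor $C^l$ in Theorem 4.2 is the reason for using few levels, and we do not know whether it can be removed. Theorem 4.1 does not cover the superfine variant of [7]. Proposition 4.7 concerns one step, and does not exclude small interfaces on aligned partitions after several sweeps.

## Appendix A. Proof of Lemma 3.1

**(a)** Let $\theta=10^{-5}$. We construct level $l$ from level $l+1$, writing $H=H_l$. There are three phases, one for each axis. In phase $i$, cut each box perpendicular to axis $i$, at a distance between $H$ and $2H$ from its lower end. Repeat on the remainder while its $i$-th side exceeds $4H$. The resulting sides lie in $[H,4H]$.

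At the start of a phase, all boxes have their $k$-th side in $[h_k,4h_k]$, where $h_k\in\{H_l,H_{l+1}\}$ depends only on $k$. By volume comparison, at most $14^3$ of these boxes are within distance $H$ of a given one.

Any existing parallel cut that could come within $\theta H$ of the new cut does so in one of these boxes, either along a side or as a cut made in this phase. In each box, the $i$-th coordinates of those sides and cuts are at least $H$ apart. At most three of them are within $\theta H$ of the interval of allowed positions.

Hence at most $3\cdot14^3(2\theta H+1)$ of the $H+1$ integer positions are excluded. This number is less than $H+1$, since $H\ge10^5$, so an admissible position exists. Pairs of cuts inherited from coarser levels are sufficiently separated by induction.

**(b)** Choose two cells containing $q$ and two cells containing $q'$. The four cells are distinct. Their pairwise lowest common ancestors in the binary tree are exactly three boxes, which give three distinct cuts.

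Let $x\in q$ and $x'\in q'$. Each of the three cuts separates two of the four cells within their common ancestor. Each of those two cells contains $x$ or $x'$. By convexity, the cut meets the segment $[x,x']$.

If two of the cuts are parallel, then $|x-x'|\ge\theta H_l$ for all $x$ and $x'$. Any $z\in q$ satisfies $|x-z|\le4H_l$, and (3.2) follows.

Otherwise, let $z$ be the intersection of the planes of the three cuts. Each coordinate of $z$ lies between the corresponding coordinates of $x$ and $x'$. Hence $|x-z|\le|x-x'|$. ∎

## Appendix B. Proof of Lemma 4.4

We use the Caccioppoli iteration of [3]; see also [8] for refined rank estimates of this kind.

**Separated balls.** Suppose first that $X$ lies in a ball of radius $h$ centered at a node, and that $X'$ lies outside the concentric ball of radius $2h$. Put
$$k=\lceil\log_2(\Lambda/\delta)\rceil,\qquad \lambda=\lceil8\sqrt\rho\,\rceil .$$
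We show that $\operatorname{rank}_\delta S_{XX'}\le Ck^3$. If $h<4k\lambda$, this follows by counting rows.

Otherwise put $b=\lfloor h/(4k\lambda)\rfloor$, and tile $\mathbb Z^3$ by cubes of $b^3$ points. Let $\Omega_0$ be the union of the tiles meeting the ball of radius $h+1$. Let $\Omega_j$ be the set of points within distance $j\lambda b$ of $\Omega_0$. Each $\Omega_j$ is a union of tiles. The set $\Omega_k$ lies in the ball of radius $2h$ and contains at most $Ck^3$ tiles.

For a vector $y$ on $X'$, let $u$ equal $y$ on $X'$, vanish on $U\setminus X'$, and satisfy $Au=0$ at the nodes outside $U$. Then
$$S_{XX'}y=(Au)|_X,\qquad u^\top Au\le\Lambda\|y\|^2 .$$
Require $u$ to have mean zero on every tile of $\Omega_k$. This imposes at most $Ck^3$ linear conditions on $y$.

Let $e_j$ be the part of $u^\top Au$ coming from grid edges with both ends in $\Omega_j$. For $0\le j<k$, define
$$\chi=\Big(1-\frac{\operatorname{dist}(\cdot,\Omega_j)}{\lambda b}\Big)_+ .$$
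Expanding the squares gives
$$(\chi u)^\top A(\chi u)=(\chi^2u)^\top Au+\sum_{\{x,x'\}}w_{xx'}\,u(x)u(x')\,\big(\chi(x)-\chi(x')\big)^2 .$$
The first term on the right vanishes, because either $u$ or $Au$ is zero at each node of $\Omega_k$. The left side is at least $e_j$. The discrete Poincaré inequality on each tile therefore gives
$$e_j\le\frac{13\rho}{\lambda^2b^2}\sum_{x\in\Omega_{j+1}}u(x)^2\le\frac{13\rho}{\lambda^2}\,e_{j+1}\le\frac14e_{j+1}.$$
By the Cauchy–Schwarz inequality,
$$\|(Au)|_X\|^2\le\Lambda e_0\le4^{-k}\Lambda^2\|y\|^2\le\delta^2\|y\|^2 .$$
This holds on a subspace of codimension at most $Ck^3$, which proves the rank bound.

**The general case.** Split $X\setminus\{z\}$ into the $O(\log N)$ shells $2^i\le|x-z|<2^{i+1}$. The part of $X$ in one shell is covered by $O(\beta'^{-3})$ balls of radius $h=\beta'2^i/3$ centered at its own points. By hypothesis, $X'$ is at distance at least $3h$ from each center.

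This partitions the rows of $S_{XX'}$, apart from a possible row $z$, into $m\le C(\beta')\log N$ groups covered by the first case. Approximate each group with error $\delta/\sqrt m$, and keep the row $z$ exactly. The total error is at most $\delta$, and the total rank is at most $C(\rho,\beta')\log^4(N/\delta)$. ∎
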